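# Effective Potentials in Stochastic Learning: Creases in the Fokker-Planck Equilibria of LMS

Claude

*Autonomous unpublished manuscript*

## Abstract

In the diffusion approximation, the equilibrium weight density of the LMS algorithm with isotropic Gaussian inputs has a smooth effective potential, which Leen and Moody found in closed form. We ask how far this smoothness extends, for noisy targets and two or more weights, in the limit of small learning rate. For Gaussian inputs, the potential is differentiable if and only if the correlation matrix is isotropic. For inputs with a density, finite fourth moments and an isotropic correlation matrix, it is differentiable if and only if the fourth moments are isotropic too. Finally, for Gaussian inputs with condition number $\kappa$ close to one, we locate the singularity nearest the optimum. In natural units its distance is $\exp[\sqrt3\,\pi/(4\sqrt{\kappa-1})]$, up to a constant factor independent of the dimension.

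## 1 Introduction: Framework and Results

The LMS algorithm updates the weight error $v\in\mathbb R^m$ according to

$$v(n+1)=v(n)+\mu\,[\,\epsilon(n)-s(n)\cdot v(n)\,]\,s(n). \tag{1}$$

Here $\mu$ is the learning rate, the inputs $s(n)$ are i.i.d. with correlation matrix $R$, and $\epsilon(n)$ is independent noise of mean zero and variance $\sigma^2$. Leen and Moody (1993) solved for the equilibrium of the associated Fokker-Planck equation in two cases: one weight, and isotropic Gaussian inputs. Both solutions rely on detailed balance. One might hope that other inputs would give a more complicated but still smooth potential. We show that arbitrarily small departures from isotropy rule this out.

### 1.1 The Diffusion Model

With repeated indices summed, the equilibrium density $P_\mu$ satisfies

$$\partial_i[(Rv)_iP_\mu]+\frac\mu2\,\partial_i\partial_j[B_{ij}P_\mu]=0,\qquad p^TB(v)p=\sigma^2p^TRp+T(v,p), \tag{2}$$

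where $T(v,p)=\langle(s\cdot v)^2(s\cdot p)^2\rangle$.

Throughout, $m\ge2$, $\sigma>0$, and $R$ is positive definite. Of $T$ we require only that it be a quadratic form in each argument, with

$$T(v,p)=T(p,v)\ge c_0|v|^2|p|^2,\qquad c_0>0. \tag{3}$$

This holds whenever the inputs have a density and finite fourth moments.

By the *Gaussian model* we mean

$$T(v,p)=(v^TRv)(p^TRp)+\gamma\,(p^TRv)^2,\qquad \gamma\ge0,\qquad \beta\equiv1+\gamma. \tag{4}$$

Zero-mean Gaussian inputs give $\gamma=2$ in Leen and Moody's equation. The stochastic modified equation of Li, Tai and E (2017) corresponds to $\gamma=1$, and homogenized SGD (Paquette *et al.* 2022) to $\gamma=0$.

We study the *effective potential*

$$F=\lim_{\mu\to0}F_\mu,\qquad F_\mu\equiv-\frac\mu2\ln P_\mu .$$

In both of Leen and Moody's solutions this limit has the form

$$f_K(v)=\frac1{2K}\ln\Big(1+\frac{K|v|^2}{\sigma^2}\Big). \tag{5}$$

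For one weight, $K=\langle s^4\rangle/\langle s^2\rangle$. With several weights there is one such ratio for each unit vector $\theta$:

$$K(\theta)=\frac{T(\theta,\theta)}{\theta^TR\theta},\qquad K_*=\max_\theta K(\theta).$$

### 1.2 Results and Earlier Work

Section 2 shows that $F$ exists. Section 3 treats the Gaussian model with any $R$, and any $T$ satisfying (3) when $R$ is a multiple of $I$. In both cases $F$ is differentiable exactly when $K(\theta)$ is constant. Thus the only smooth potential in these families is the known one. Section 4 finds the distance to the first singularity in the nearly isotropic Gaussian model, with matching upper and lower bounds.

The function $F$ is the quasipotential of Freidlin and Wentzell (1984). Quasipotentials are smooth near a nondegenerate stable point (Day and Darden 1985). That they can lose differentiability without detailed balance was recognized by Graham and Tél (1985). Maier and Stein (1993) described the focusing of optimal paths onto a symmetry axis, which is the mechanism in section 4. To our knowledge, neither the occurrence nor the location of such singularities has been established for least squares learning.[1]

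## 2 Equilibrium Densities without Detailed Balance

The methods of this section are standard.[2] We give the arguments because $B$ is unbounded. Define

$$\mathcal H(v,p)=p^TB(v)p-p^TRv,\qquad Z(v)=\{p:\mathcal H(v,p)\le0\}.$$

For $v\ne0$, $Z(v)$ is a solid ellipsoid containing $0$, while $Z(0)=\{0\}$. By (3),

$$|p|\le\frac{C|v|}{1+|v|^2}\qquad\text{for }p\in Z(v). \tag{6}$$

Put $\ell(v,\xi)=\max_{p\in Z(v)}p\cdot\xi$, a continuous function. Our candidate for the limit is

$$F(v)=\inf\int\ell(w,\dot w)\,dt, \tag{7}$$

where $w$ runs over piecewise smooth paths from $0$ to $v$.

This function is Lipschitz, and $\nabla F\in Z(v)$ wherever the gradient exists. Conversely, suppose $u$ is locally Lipschitz, $u(0)=0$, and $\nabla u\in Z(v)$ almost everywhere. Mollifying $u$ and integrating along a path gives $u\le F$.

For $v=|v|\theta$, substitution of (5) gives

$$\mathcal H(v,\nabla f_K)=\frac{|v|^2\,v^TRv}{(\sigma^2+K|v|^2)^2}\,[K(\theta)-K]. \tag{8}$$

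Write $f=f_{K_*}$ and $g=f/2$. It follows that

$$F\ge f,\qquad \mathcal H(v,\nabla g)\le-\frac{v^TRv}{4(\sigma^2+K_*|v|^2)}. \tag{9}$$

### 2.1 The Limit of Small Learning Rate

Let $\mathcal L=-Rv\cdot\nabla+(\mu/2)B_{ij}\partial_i\partial_j$. We use the Lyapunov criterion for smooth nondegenerate diffusions (Khasminskii 2012, Meyn and Tweedie 1993). If $W\ge1$ is smooth, tends to infinity, and satisfies $\mathcal LW\le-W+b$, then there is a unique invariant probability. It has a smooth positive density, and the mean of $W$ is at most $b$.

For $W=e^{2g/\mu}$,

$$\mathcal LW/W=\frac2\mu\,\mathcal H(v,\nabla g)+B_{ij}\partial_i\partial_jg .$$

The last term is bounded. By (9), for each $\delta>0$ and all small $\mu$ the criterion holds with $b=C\max_{|v|\le\delta}W$. Hence $P_\mu$ exists, and

$$\limsup_{\mu\to0}\ \mu\ln\int e^{2g/\mu}P_\mu\,dv\le0. \tag{10}$$

In particular, $P_\mu$ concentrates at the origin.

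In the variable $(v-v_0)/\mu$, equation (2) is uniformly elliptic on the unit ball, with coefficients and their derivatives bounded uniformly for $v_0$ in a compact set. The Harnack and interior Schauder estimates (Gilbarg and Trudinger 1983) bound the first two derivatives of a positive solution at the center by a constant times its value there. Thus, on compact sets,

$$|\nabla F_\mu|\le C,\qquad \|\nabla^2F_\mu\|\le C/\mu, \tag{11}$$

and (2) becomes

$$\mathcal H(v,\nabla F_\mu)=\frac\mu2B_{ij}\partial_i\partial_jF_\mu+O(\mu). \tag{12}$$

Normalization, concentration and (11) give $F_\mu(0)\to0$. Every sequence $\mu\to0$ therefore has a subsequence along which $F_\mu$ converges locally uniformly. Its limit $G$ is locally Lipschitz and vanishes at $0$, and $G\ge g$ by (10).

By (12), $G$ is a viscosity solution. That is, for smooth $\psi$, we have $\mathcal H(v,\nabla\psi)\le0$ at local maxima of $G-\psi$, and $\mathcal H(v,\nabla\psi)\ge0$ at local minima. The first property gives $\nabla G\in Z(v)$ almost everywhere, so $G\le F$.

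For the reverse inequality, fix $0<a<1$ and $M>0$, and set $u=a\min(F,M)+(1-a)g$. Let $u_\eta$ be its mollification at scale $\eta$. Convexity in $p$ gives

$$\mathcal H(v,\nabla u_\eta)\le(1-a)\mathcal H(v,\nabla g)+o(1)$$

locally uniformly as $\eta\to0$. Since $u$ is Lipschitz and $G-u\ge a(g-M)$ tends to infinity, $G-u_\eta$ attains its global minimum in a fixed compact set. At that point the left side above is nonnegative. By (9), the point must tend to $0$. Consequently $G-u\ge G(0)-u(0)=0$. Letting $a\to1$ and $M\to\infty$ proves the following.

**Theorem 1.** *Under the assumptions of section 1.1, $P_\mu$ exists for small $\mu$, and $F_\mu$ converges locally uniformly to the function $F$ in (7).*

### 2.2 Optimal Orbits

Consider solutions of

$$\dot v=\mathcal H_p,\qquad \dot p=-\mathcal H_v,\qquad \mathcal H=0. \tag{13}$$

Along them $\ell(v,\dot v)=p\cdot\dot v=p^TBp\ge0$, and $|\dot v|\le C|v|$ by (6).

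Call a solution on $t\le0$ with $v(0)\ne0$ an *optimal orbit* if $\frac{d}{dt}F(v(t))=p\cdot\dot v$ throughout. Let $\mathcal P(v)$ be the set of final momenta of optimal orbits ending at $v$.

**Lemma 1.** *Let $v\neq0$.*

*(a) $\mathcal P(v)$ is nonempty, and every optimal orbit tends to $(0,0)$ as $t\to-\infty$. If $v_k\to v$, $p_k\in\mathcal P(v_k)$ and $p_k\to p$, then $p\in\mathcal P(v)$.*

*(b) For $p\in\mathcal P(v)$ and small $h$, $F(v+h)\le F(v)+p\cdot h+C|h|^2$. Moreover,*

$$F(v+h)=F(v)+\min_{p\in\mathcal P(v)}p\cdot h+o(|h|). \tag{14}$$

*Thus $F$ is differentiable at $v$ exactly when $\mathcal P(v)$ is a single point.*

*(c) $F$ is differentiable at $v(t)$ for every optimal orbit and every $t<0$.*

*Proof.* By (9), $\nabla g$ is interior to $Z(v)$. Hence $\ell(v,\xi)-\nabla g\cdot\xi$ is a smooth, strongly convex Finsler metric on $\mathbb R^m\setminus\{0\}$, and $F-g$ is the distance from the origin. For such a metric, nearby points are joined by shortest geodesics, and piecewise smooth shortest paths are geodesics without corners (Bao, Chern and Shen 2000). Up to parametrization, the geodesics are the projections of solutions of (13), by Maupertuis' principle (Arnold 1989, §45).

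Every path from $0$ to $v$ meets a small backward metric sphere about $v$. Minimizing $F-g$ over that sphere gives a short geodesic into $v$ along which $dF=\ell\,dt$. Repeat this at its initial point. The joined path is shortest, so it continues the same geodesic.

Going backward, $F$ decreases, so $F\ge f$ and (6) confine the orbit to a compact set. It cannot reach $v=0$ in finite time, since $(0,0)$ is a rest point. The continuation therefore covers all $t\le0$.

On any optimal orbit $\int p^TBp\,dt$ is finite and $\dot p$ is bounded, so $p\to0$ as $t\to-\infty$. The limit set is then a compact invariant set of $\dot v=-Rv$, hence the origin. The last claim in (a) follows from continuous dependence on final data.

For (b), replace $v(t)$ by $v(t)+(1+t)h$ on $[-1,0]$. The first variation of the length is $p\cdot h$, and the quadratic remainder is locally uniform in $v$. This proves the upper bound. Apply that bound at $v+h$ with increment $-h$, and use (a), to obtain the lower bound in (14).

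For (c), a second momentum at $v(t)$ would give a different direction of arrival. Joining that orbit to the remainder of the first would produce a shortest path with a corner. ∎

Since $\mathcal H$ is quadratic in $p$ and vanishes on the orbit, we have along every optimal orbit, for every $K>0$,

$$\frac{d}{dt}(F-f_K)=(p-\nabla f_K)^TB\,(p-\nabla f_K)-\mathcal H(v,\nabla f_K). \tag{15}$$

## 3 Creases in the Effective Potential

We now assume that *every unit vector maximizing $K(\theta)$ is an eigenvector of $R$*. This is automatic when $R$ is a multiple of $I$. It also holds in the Gaussian model, where $K(\theta)=\beta\,\theta^TR\theta$.

Let $\theta$ be a maximizer. The Lagrange condition and the symmetry of $T$ show that $\partial_pT(\theta,\theta)$ is parallel to $\theta$. On the ray through $\theta$, the vector $\mathcal H_p(v,\nabla f)$ is therefore parallel to $\theta$. It points outward, since its inner product with $v$ is $v^TRv$. Also $\mathcal H(v,\nabla f)=0$ there, by (8).

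Hence $\ell(v,\theta)=\nabla f\cdot\theta$, and $F=f$ on this ray. By (6), $F$ is Lipschitz in the angle, uniformly in the radius. Consequently

$$0\le F-f\le C\qquad\text{on }\mathbb R^m. \tag{16}$$

The growth rate in (16) also fixes the radial slope:

$$v\cdot p\to1/K_*\qquad\text{as }|v|\to\infty,\ \text{uniformly over }p\in\mathcal P(v). \tag{17}$$

To see this, combine (3), (8), (15) and (16) to get

$$c_0\int_{-t_0}^0(v\cdot p-v\cdot\nabla f)^2\,dt\le C$$

for every $t_0>0$. Fix $t_0$ and let $|v(0)|\to\infty$. Then $|v(t)|\to\infty$ uniformly on the interval, so $v\cdot\nabla f\to1/K_*$. Equations (13) give

$$\frac d{dt}(v\cdot p)=2\sigma^2p^TRp=O(|v|^{-2}),$$

so $v\cdot p$ is asymptotically constant on the interval. Its squared deviation from $1/K_*$ has upper limit at most $C/(c_0t_0)$. As $t_0$ is arbitrary, (17) follows.

Suppose now that $F$ is differentiable outside some ball. For large $\rho$, let $\rho\theta_\rho$ maximize $F$ on the sphere of radius $\rho$. The gradient $p$ there is radial, and it is nonzero by (17). The equation $\mathcal H=0$ then reads

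$$v\cdot p=\frac1{\sigma^2/\rho^2+K(\theta_\rho)} .$$

By (17), $\theta_\rho$ approaches the set of maximizers of $K$. On those rays $F=f$, so the angular Lipschitz bound yields

$$\max_{|v|=\rho}(F-f)\to0. \tag{18}$$

This is impossible if some direction has $K(\theta)<K_*$. Since $|\dot v|\le C|v|$, an optimal orbit ending at $\rho\theta$ spends a fixed time in a narrow cone about $\theta$, at radius at least $\rho/2$. There $-\mathcal H(v,\nabla f)$ is bounded below by a positive constant, by (8). Then (15) and $F\ge f$ keep $(F-f)(\rho\theta)$ away from zero, contradicting (18). We have proved:

**Theorem 2.** *Under the assumptions of section 1.1, suppose that every maximizer of $K(\theta)$ is an eigenvector of $R$. Then $F-f_{K_*}$ is bounded. If $K(\theta)$ is constant, $F=f_{K_*}$. Otherwise the set where $F$ is not differentiable is unbounded. In particular:*

- *In the Gaussian model, $F$ is differentiable if and only if $R$ is a multiple of $I$.*
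- *For the LMS coefficients in (2) with $R$ a multiple of $I$, $F$ is differentiable if and only if $\langle(s\cdot\theta)^4\rangle$ is the same for all unit $\theta$.*

For example, take inputs whose components are i.i.d. with a density, mean zero, unit variance and finite excess kurtosis $k_4$. Then $K(\theta)=3+k_4\sum_i\theta_i^4$, so any $k_4\ne0$ destroys differentiability.

### 3.1 Location of the Crease for Gaussian Inputs

In the anisotropic Gaussian model, let $r_1>r_2$ be the two largest distinct eigenvalues of $R$, and let $E$ be the eigenspace of $r_1$. Orthogonal maps commuting with $R$ preserve $\mathcal H$ and $F$. In particular, the flow (13) preserves $E^\perp\times E^\perp$.

Take $v\in E^\perp$ and $p\in\mathcal P(v)$, and let $p_E$ be the component of $p$ in $E$. If $p_E=0$, the whole orbit lies in $E^\perp$, where $K(\theta)\le\beta r_2$. Equations (8) and (15) then give $F(v)\ge f_{\beta r_2}(v)$. For large $|v|$ this contradicts (16), because $f_{\beta r_2}-f_{\beta r_1}\to\infty$.

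So $p_E\ne0$ for large $|v|$. The set $\mathcal P(v)$ is invariant under all orthogonal maps of $E$, and (14) becomes

$$F(v+h)=F(v)-c(v)|h|+o(|h|),\qquad h\in E, \tag{19}$$

where $c(v)=\max_{p\in\mathcal P(v)}|p_E|$.

For two weights we can evaluate the slope. With $a=v\cdot p$, the equation $\mathcal H=0$ gives

$$r_1|v|^2|p_E|^2=a-\beta r_2a^2+o(1),$$

and $a\to1/(\beta r_1)$ by (17). This proves:

**Theorem 3.** *In the anisotropic Gaussian model, (19) holds with $c(v)>0$ at every sufficiently distant point $v\in E^\perp$. For $m=2$,*

$$\lim_{|v|\to\infty}|v|\,c(v)=\sqrt{\frac{r_1-r_2}{\beta r_1^3}} .$$

### 3.2 Consequences at Positive Learning Rate

Fix $v$ as in Theorem 3 and a small nonzero $h\in E$. By Theorem 1,

$$P_\mu(v\pm h)\ge e^{c/\mu}P_\mu(v)$$

for some $c>0$ and all small $\mu$. Both displacements raise the mean squared error, yet both make the density exponentially larger.

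More generally, let $v$ be any point where $F$ is not differentiable, and let $\bar p$ be the midpoint of two distinct elements of $\mathcal P(v)$. Strict convexity gives $\mathcal H(v,\bar p)<0$. By Lemma 1(b), the function $F(v+h)-\bar p\cdot h-(C+1)|h|^2$ has a strict local maximum at $h=0$. Hence there are points $v_\mu\to v$ with $\nabla F_\mu(v_\mu)\to\bar p$.

Equation (12) shows that $\nabla^2F_\mu(v_\mu)$ has an eigenvalue below $-c/\mu$. By (11), this order of divergence is exact.

## 4 A Nearly Isotropic Model

We now ask how fast the singularities recede as the Gaussian model approaches isotropy. Write $\kappa=r_{\max}/r_{\min}=1+\alpha$. Measuring $v$ in units of $\sigma/\sqrt{r_{\min}}$ and $F$ in units of $1/r_{\min}$ reduces the problem to

$$\sigma=1,\qquad R=I+\alpha A,$$

where $A$ is symmetric with extreme eigenvalues $0$ and $1$. Put $\lambda=\sqrt{\alpha/\beta}$.

In this section $\alpha$ is small, derivatives are measured in operator norm, and *all constants depend on $\gamma$ alone*.

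For $\alpha\le1/2$ we have $\beta\le K_*\le3\beta/2$ and $B\ge(1+|v|^2)I$. Thus (6) holds with $C=3/2$, and the constant in (16) is absolute. Along an optimal orbit,

$$f(v(t))\le F(v(0))\le\min\{\,|v(0)|^2,\ f(v(0))+C\,\}.$$

Using the first bound when $|v(0)|\le1$ and the second otherwise, we obtain

$$|v(t)|\le C|v(0)|\qquad(t\le0). \tag{20}$$

### 4.1 The Neighborhood of the Optimum

With $y=p-v$, Hamilton's equations are

$$\dot p=Rp-T_v,\qquad \dot y=-Ry-T_v-T_p .$$

A solution that is bounded for $t\le0$ and ends at $v_0$ satisfies

$$y(t)=-\int_{-\infty}^te^{-R(t-t')}(T_v+T_p)\,dt',$$

$$p(t)=e^{Rt}[v_0+y(0)]+\int_t^0e^{R(t-t')}T_v\,dt'.$$

Substitute the first equation for $y(0)$ in the second, and allow complex $v_0$ and complex $|\alpha|\le1/2$. Then $\|e^{-Rt}\|\le e^{-t/2}$ for $t\ge0$, and $T_v,T_p$ are cubic maps whose norms are bounded independently of $m$. For a small constant $\delta_1$ and $|v_0|\le\delta_1/2$, the equations define a contraction on the functions with $|p|,|y|\le\delta_1$. The fixed point gives a bounded holomorphic function $p(0)=\phi(v_0,\alpha)$.

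By (6) and (20), there is a constant $\delta\le\delta_1/8$ such that optimal orbits ending in $|v|\le2\delta$ obey $|p|,|y|\le\delta_1$. On that ball, therefore, $\nabla F=\phi(\cdot,\alpha)$ and $F$ is analytic. At $\alpha=0$ we have $F=f_\beta$. Cauchy's estimates along complex lines give

$$\nabla F-\nabla f_\beta=O(\alpha),\qquad \nabla^2F-\nabla^2f_\beta=O(\alpha)\qquad(|v|<2\delta). \tag{21}$$

Every optimal orbit ending outside the sphere $|v|=\delta$ crosses it. From then on it belongs to the family of solutions with initial data

$$v=\delta\theta_0,\qquad p=\nabla F(\delta\theta_0),\qquad|\theta_0|=1. \tag{22}$$

### 4.2 Reduction to Motion on a Sphere

Introduce canonical polar coordinates

$$v=e^x\theta,\qquad p=e^{-x}(a\theta+q),\qquad q\perp\theta,$$

so that $p\cdot dv=a\,dx+q\cdot d\theta$. Abbreviate

$$\nu=e^{-2x},\quad U=\theta^TA\theta,\quad u=1+\alpha U,\quad w=\theta^TRq,\quad Q=q^TRq-w^2/u .$$

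With $D=au+w$, the Hamiltonian is

$$\mathcal H=\frac{\nu+\beta u}{u}D^2-D+(\nu+u)Q .$$

The larger root of $\mathcal H=0$ is

$$a=\frac1{\nu+\beta u}-\frac wu-\frac{(\nu+u)Q}{u}\,\chi, \tag{23}$$

where

$$\chi=\frac2{1+\sqrt{1-4M}},\qquad M=\frac{(\nu+\beta u)(\nu+u)Q}{u}.$$

By (21), the data (22) lie on this branch. On it $\dot x=u\sqrt{1-4M}>0$, so $x$ can serve as time. The pair $(\theta,q)$ then follows Hamilton's equations with Hamiltonian $-a$ (Arnold 1989, §45).

Rescale by setting

$$q=\lambda z,\qquad \tau=2\lambda(x-\ln\delta).$$

The Hamiltonian for $(\theta,z)$ in time $\tau$ is $-a/(2\lambda^2)$. After adding $1/[2\lambda^2(\nu+\beta)]$, which depends only on $\tau$, it becomes

$$\mathcal G=\frac{\beta^2U}{2(\nu+\beta)(\nu+\beta u)}+\frac{\beta\lambda\,\theta^TAz}{2u}+\frac{(\nu+u)\chi}{2u}\Big[|z|^2+\alpha z^TAz-\frac{\alpha^2(\theta^TAz)^2}{u}\Big].$$

The bracket equals $Q/\lambda^2$. Regard $\mathcal G$ as a function on $|\theta|\le2$, $|z|\le2$. For $\tau\ge0$ we have $\nu\le\delta^{-2}$ and $M=O(\lambda^2)$. Hence

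$$\mathcal G=\tfrac12\big(|z|^2+U\big)+O(\lambda+\nu), \tag{24}$$

and the same error bound holds for first and second derivatives in $(\theta,z)$.

With $\Pi=I-\theta\theta^T$, the equations of motion on the sphere are

$$\theta'=\Pi\,\mathcal G_z,\qquad z'=-\Pi\,\mathcal G_\theta+(\theta\cdot\mathcal G_z)z-(z\cdot\mathcal G_z)\theta .$$

The error in (24) therefore changes the vector field and its derivative by $O(\lambda+\nu)$. Since $\nu=\delta^{-2}e^{-\tau/\lambda}$, the integral of this error over $0\le\tau\le2$ is $O(\lambda)$. By (21), the initial value of $z$ and its derivative in $\theta_0$ are also $O(\lambda)$.

The leading term of (24) is C. Neumann's system: a particle on the sphere in the potential $U/2$. Let $\Theta(\tau,\theta_0)$ be its position after release from rest at $\theta_0$. Its speed is at most one, and its vector field has bounded first and second derivatives on our domain.

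Apply Gronwall's inequality to the equations and to their linearization. The orbits (22) stay in the domain, and on the branch (23), for $0\le\tau\le2$. On that interval

$$\theta=\Theta+O(\lambda),\qquad \frac{\partial\theta}{\partial\theta_0}=\frac{\partial\Theta}{\partial\theta_0}+O(\lambda). \tag{25}$$

### 4.3 The Focusing Time

Small oscillations about a minimum of $U$ have largest frequency one, so they first focus at $\tau=\pi/2$. The curvature of the sphere also focuses trajectories, and we must show that it never does so earlier.

**Lemma 2.** *For $0\le\tau\le\pi/2$ and every tangent vector $\xi$ at $\theta_0$, the field $J=(\partial\Theta/\partial\theta_0)\xi$ satisfies $|J(\tau)|\ge|\xi|\cos\tau$.*

*Proof.* Let $U_0$ be the initial value of $U$. By continuity we may assume $0<U_0<1$, and we take $\xi\ne0$. We compare with the solution of

$$j''=-(1+U_0-2j^2)\,j,\qquad j(0)=\sqrt{U_0},\qquad j'(0)=0 .$$

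It obeys $j'^2=(1-j^2)(U_0-j^2)$. It descends to a level $b\in[0,j(0)]$ in time

$$\int_b^{j(0)}\frac{dy}{\sqrt{(1-y^2)(U_0-y^2)}}\ \ge\ \arccos\frac{b}{j(0)} .$$

Thus $j(\tau)\ge j(0)\cos\tau$ on $[0,\pi/2]$.

Conservation of energy gives $|\Theta'|^2=U_0-U$. Since $A^2\le A$, the spherical gradient of $U$ has squared norm at most $4U(1-U)$. So, where $U>0$,

$$\big((\sqrt U)'\big)^2\le(1-U)(U_0-U).$$

Therefore $\sqrt U$ takes at least as long as $j$ to reach any level, and $U\ge j^2$ on $[0,\pi/2]$.

Writing primes on $J$ for covariant derivatives, the Jacobi equation gives

$$J\cdot J''=-|\Theta'|^2|J|^2+(\Theta'\cdot J)^2-J^TAJ+U|J|^2\ \ge\ -(1+U_0-2j^2)|J|^2 .$$

While $J\ne0$, it follows that $|J|''\ge-(1+U_0-2j^2)|J|$. The Wronskian $|J|'j-|J|j'$ is then nondecreasing. It starts at zero because $J'(0)=0$. Hence $|J|/j$ is nondecreasing, $J$ cannot vanish before $\pi/2$, and $|J|\ge|\xi|\,j/j(0)\ge|\xi|\cos\tau$. ∎

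### 4.4 The Distance to the First Singularity

Put $\tau_\pm=\pi/2\pm C_1\lambda$, with $C_1$ large compared with the constants in (25). The corresponding radii

$$\rho_\pm=\delta\,e^{\tau_\pm/(2\lambda)}$$

are both constant multiples of $e^{\pi/(4\lambda)}$.

*Analyticity inside.* By (25) and Lemma 2, the map $\theta_0\mapsto\theta(\tau,\theta_0)$ is a local diffeomorphism of the sphere for $\tau\le\tau_-$. It is therefore a covering. Being homotopic to the identity, it has degree one and is a diffeomorphism.

The orbits (22), followed up to $\tau_-$, thus cover the shell $\delta<|v|<\rho_-$ exactly once. Their momentum is an analytic function of position.

If $\delta<|v|<\rho_-/C$, then (20) prevents an optimal orbit ending at $v$ from reaching radius $\rho_-$ on the way. So $\mathcal P(v)$ consists of the single momentum just found. Together with section 4.1, this shows that $F$ is analytic for $|v|<\rho_-/C$.

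*Singularity outside.* Choose unit vectors with $Ae=0$ and $Ae_1=e_1$. Suppose $F$ were differentiable at $\rho e$ for some $\rho>\rho_+$. By symmetry its gradient there is parallel to $e$, so the unique optimal orbit runs along the ray through $e$.

By Lemma 1(a), optimal orbits ending at $\rho e+\eta e_1$ converge to this orbit on bounded time intervals as $\eta\downarrow0$. They cross the sphere $|v|=\delta$ at directions $\theta_0\to e$.

None of them can meet the hyperplane $e_1^\perp$. At such a meeting, Lemma 1(c) and reflection symmetry would force $p\cdot e_1=0$. The orbit would then stay in the hyperplane and miss its endpoint. In particular, $e_1\cdot\theta_0\neq0$.

The function $e_1\cdot\theta(\tau_+,\theta_0)$ is smooth in $\theta_0$ and odd under reflection in $e_1^\perp$. At $\theta_0=e$, the linearized Neumann equation is $J''=-AJ$. Hence (25) gives

$$\frac{e_1\cdot\theta(\tau_+,\theta_0)}{e_1\cdot\theta_0}\ \longrightarrow\ \cos\tau_++O(\lambda)<0\qquad(\theta_0\to e).$$

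For small $\eta$ these orbits therefore do cross the hyperplane, before reaching radius $\rho_+$. This contradiction completes the argument. In the original units, the result is as follows.

**Theorem 4.** *For each $\gamma\ge0$ there are constants $\alpha_0>0$ and $C$, independent of $m$, $R$ and $\sigma$, with the following property. In the Gaussian model with $1<\kappa\le1+\alpha_0$, let*

$$L=\frac{\sigma}{\sqrt{r_{\min}}}\,\exp\left(\frac\pi4\sqrt{\frac{1+\gamma}{\kappa-1}}\right).$$

*Then $F$ is real analytic on $|v|<L/C$. It fails to be differentiable at every $v$ with $Rv=r_{\min}v$ and $|v|>CL$.*

## 5 Discussion

For Gaussian inputs the crease has a simple interpretation. Large errors are generated most cheaply along a leading eigenvector of $R$, and a large error increases the diffusion in every direction. An optimal path to a distant point of $E^\perp$ therefore makes an excursion along $E$. The excursion can have either sign, and the crease is where the competing paths meet.

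Theorem 4 explains why an expansion about the isotropic solution would miss this. On any fixed ball the potential is analytic once $\kappa$ is close enough to one, and $L$ outgrows every power of $1/(\kappa-1)$. Even so, no $\kappa>1$ admits a global representation $P_\mu=Z_\mu(v)e^{-2G(v)/\mu}$ with $G$ differentiable and $\mu\ln Z_\mu\to0$. This holds for all three diffusion models listed after (4).

Like Leen and Moody's LMS densities, our results concern the Fokker-Planck equation. Exponentially small probabilities for a discrete recursion generally depend on more than the first two moments of its update (Azizian *et al.* 2024), and we make no claim about them for (1). We also leave open a complete description of the singular set, and the case in which $K(\theta)$ has a maximizer that is not an eigenvector of $R$.

## Footnotes

[1] Chaudhari and Soatto (2018) studied a modified potential for stochastic gradient descent without detailed balance, and Hu *et al.* (2019) studied its quasipotential. Kunin *et al.* (2021) analyzed an Ornstein-Uhlenbeck model. Ziyin, Li and Ueda (2023) and Wojtowytsch (2021) gave explicit equilibria in special cases with state dependent noise. For least squares diffusions in several dimensions, Jiao and Keller-Ressel (2024) and Schertzer and Pillaud-Vivien (2024) obtained results on tails and moments.

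[2] See Evans and Ishii (1985) for the vanishing viscosity approach, and Fathi and Siconolfi (2005) for the metric (7) and the use of strict subsolutions.
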